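# Weak Equivalence of Symbolic Mappings: A Short Proof from One Test Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correlation analysis of a symbolic sequence begins with a mapping of the symbols into vectors, and its outcome can depend on that mapping. The main theorem of Wang and Schonfeld states that small perturbations of a mapping preserve the local extrema of the correlation function at a fixed length, while only scaled rotations do so as the length grows. In this paper, we give a short proof for strict local extrema. Its main step evaluates three correlation lags of one sequence made of two periodic blocks. For a single mapping, we show that a transformation which preserves the extrema at infinitely many lengths acts on the mapped symbols as a scaled rotation followed by a translation. If this is required for every mapping of an alphabet with at least three symbols, the translation vanishes for zero-padded and windowed correlation. For periodic correlation it is arbitrary. We also show that, when ties count as extrema, these characterizations survive for non-constant transformations but the fixed-length claim fails. Finally, we illustrate the proof on a DNA sequence of twenty nucleotides.

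**Index Terms**

Mapping equivalence; correlation function; symbolic signal processing.

## I. Introduction

Many signals consist of symbols rather than numbers. A DNA strand, for example, is a sequence over the alphabet $\mathcal A=\{\mathtt A,\mathtt T,\mathtt G,\mathtt C\}$. To search for periodic structure, one usually assigns a vector to each symbol and locates the peaks of a correlation function or spectrum.

Many assignments are in use. Voss [1] represented the nucleotides by the standard basis of $\mathbb R^4$. Silverman and Linsker [2] placed them at the vertices of a regular simplex. Coward [3] showed that these two choices give essentially the same Fourier analysis. Rushdi, Tuqan and Strohmer [4] studied when the DNA spectrum is invariant under a change of mapping.

Which changes of mapping leave the peaks and valleys of the correlation function in place? Wang and Schonfeld [5] called such transformations *weakly equivalent*. Their main result [5, Theorem 4] makes two claims. At a fixed length, every transformation that changes inner products sufficiently little is weakly equivalent. As the length tends to infinity, with the mapping arbitrary, only scaled rotations remain.

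Their proof is the only one known to us. It enlarges the alphabet by formal differences of symbols and encodes the increments of the correlation function by vectors of pair counts. It then intersects the associated half-spaces over all sequences and collapses the resulting cone to a ray. The collapse relies on a density property of the count vectors, which is asserted without a construction. The proof also treats preservation of the sign of every increment as necessary, although [5, Proposition 2] shows only that it is sufficient.

In this paper, we replace this argument by a computation on the sequence
$$\alpha\beta\alpha\beta\cdots\alpha\beta\;\;\alpha\alpha\gamma\gamma\cdots\alpha\alpha\gamma\gamma .$$
The first block favors a peak at lag 2 and the second favors a valley. The proportion at which they balance determines a ratio of two distances between mapped symbols. A weakly equivalent transformation must therefore preserve that ratio.

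The idea of working near a change of sign comes from [5], as does the finiteness argument at fixed length. Reading a ratio from the balance point of a mixture is a familiar device in the utility theory of von Neumann and Morgenstern [6]. Kleindessner and von Luxburg [7] and Arias-Castro [8] proved related rigidity theorems for maps that preserve distance comparisons on dense subsets of a domain. Our proof uses none of these results.

In Section II, we fix the boundary conventions, which [5] leaves open. Section II-A gives the sufficient conditions, and Section II-B proves the main theorem. Section II-C examines its hypotheses. Two possible readings of the statement in [5] are false: periodic correlation also admits translations, and the fixed-length claim fails for non-strict extrema. In Section III, we present a genomic example, and in Section IV we summarize. The Appendix records a short argument for the separate result of [5] on second-order operators.

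## II. Euclidean Mapping Equivalence for the Correlation Function

Let $\mathcal A$ be a finite alphabet and $f:\mathcal A\to\mathbb R^n$ a mapping. A sequence $\{a_i\}_{i=0}^{N-1}$ gives vectors $x_i=f(a_i)$ and the correlation function
$$r_l=\frac1N\sum_{i=0}^{N-1}\langle x_i,x_{i-l}\rangle,\qquad l\in\mathbb Z. \tag{1}$$
We allow three conventions for indices outside $0,\dots,N-1$.

1) *Zero-padded:* the terms containing such an index are omitted.
2) *Windowed:* the symbolic sequence continues arbitrarily on both sides, and $x_i=f(a_i)$ for all $i$.
3) *Periodic:* indices are read modulo $N$.

A transformation is any function $T:\mathbb R^n\to\mathbb R^n$. It need not be linear or continuous. We write $r'_l$ for the correlation function of the same symbolic sequence under $T\circ f$. A *similarity* is a transformation
$$T(u)=\lambda\mathbf Ru+b,\qquad \lambda>0,\quad \mathbf R\text{ orthogonal},\quad b\in\mathbb R^n. \tag{2}$$
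When $b=0$, we follow [5] and call it a *scaled rotation*, so reflections are included.

### *A. Strong Equivalence: Sufficient Conditions*

*Definition 1:* $T$ is *strongly equivalent* for $f$ if the vectors $(r_l)_{l=0}^{N-1}$ and $(r'_l)_{l=0}^{N-1}$ have correlation coefficient 1 whenever the first is non-constant. That is, for each such sequence of any length, there are $p>0$ and $q$ with $r'_l=p\,r_l+q$ for $0\le l<N$.

*Proposition 1:* If $T$ is a scaled rotation, then $r'_l=\lambda^2r_l$. If $T$ is a similarity and the correlation is periodic, then $r'_l-\lambda^2r_l$ does not depend on $l$.

*Proof:* The first claim follows from $\langle\mathbf Ru,\mathbf Rv\rangle=\langle u,v\rangle$. In the periodic case, $\sum_i x_{i-l}=\sum_i x_i$, so
$$r'_l=\lambda^2r_l+\frac{2\lambda}{N}\Big\langle b,\mathbf R\sum_{i=0}^{N-1}x_i\Big\rangle+\|b\|^2 .\qquad\blacksquare$$

### *B. Weak Equivalence: The Two-Block Test*

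*Definition 2:* A lag $l$ is a *peak* of $r$ if $r_l>r_{l-1}$ and $r_l>r_{l+1}$. It is a *valley* if both inequalities are reversed. $T$ is *weakly equivalent for $f$ at length $N$* if, for every sequence of that length, each peak of $r$ is a peak of $r'$ and each valley of $r$ is a valley of $r'$. It is *asymptotically weakly equivalent for $f$* if this holds for infinitely many $N$.

Asking only for infinitely many lengths makes the necessary conditions below stronger. The sufficient conditions will hold at every length.

We first compute the correlation of the test sequence.

*Lemma 1:* Let $\alpha,\beta,\gamma\in\mathcal A$ and $0\le t\le1$. Let $s_N(t)$ consist of the first $\lfloor tN\rfloor$ symbols of $\alpha\beta\alpha\beta\cdots$, followed by the first $N-\lfloor tN\rfloor$ symbols of $\alpha\alpha\gamma\gamma\alpha\alpha\gamma\gamma\cdots$. Suppose that a mapping sends $\alpha,\beta,\gamma$ to vectors $u,v,w$, not necessarily distinct. Then, under each convention, both $r_2-r_1$ and $r_2-r_3$ converge as $N\to\infty$ to
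$$D(t)=\frac t2\,\|u-v\|^2-\frac{1-t}4\,\|u-w\|^2. \tag{3}$$

*Proof:* For $l=1,2,3$, all but at most six terms of (1) have both factors in the same block. Within a block the terms repeat with period 4, and their means over a period are as follows.

| Block | $l=1,3$ | $l=2$ |
|---|---|---|
| $u,v,u,v,\dots$ | $\langle u,v\rangle$ | $\frac12(\lVert u\rVert^2+\lVert v\rVert^2)$ |
| $u,u,w,w,\dots$ | $\frac14\lVert u+w\rVert^2$ | $\langle u,w\rangle$ |

Hence $r_l$ equals $t$ times the upper entry plus $1-t$ times the lower entry, up to $O(1/N)$. Subtracting the columns gives (3). ■

We also need a classical fact of Euclidean geometry, which we include with its usual proof.

*Lemma 2:* Let $S\subseteq\mathbb R^n$ be non-empty and $\lambda>0$. If $\|T(u)-T(v)\|=\lambda\|u-v\|$ for all $u,v\in S$, then $T$ agrees on $S$ with a similarity.

*Proof:* After translations and a scaling, we may assume that $0\in S$, $T(0)=0$ and $\lambda=1$. Polarization gives $\langle T(u),T(v)\rangle=\langle u,v\rangle$ on $S$. Thus $\|\sum c_jT(u_j)\|=\|\sum c_ju_j\|$ for all finite linear combinations of points of $S$. The rule $\sum c_ju_j\mapsto\sum c_jT(u_j)$ is therefore a well-defined linear isometry on the span of $S$. Completing orthonormal bases extends it to an orthogonal matrix. ■

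We can now prove the main theorem. Parts (a) and (c) are the two claims of [5, Theorem 4]. Part (b) needs only one mapping.

*Theorem 1:* Fix any of the three conventions.

(a) For every $f$ and $N$, there is $\varepsilon>0$ such that $T$ is weakly equivalent for $f$ at length $N$ whenever
$$|\langle T(u),T(v)\rangle-\langle u,v\rangle|<\varepsilon\quad\text{for all }u,v\in f(\mathcal A).$$

(b) If $T$ is asymptotically weakly equivalent for $f$, then $T$ agrees on $f(\mathcal A)$ with a similarity. For periodic correlation, the converse also holds.

(c) Let $|\mathcal A|\ge3$. For zero-padded or windowed correlation, $T$ is asymptotically weakly equivalent for every $f:\mathcal A\to\mathbb R^n$ if and only if it is a scaled rotation. For periodic correlation, this holds if and only if $T$ is a similarity.

*Proof:* (a) Each $Nr_l$ is a sum of at most $N$ inner products from a finite list. Hence $r_l$ takes finitely many values over all lags and all sequences of length $N$. Choose $\varepsilon>0$ so that distinct values differ by at least $2\varepsilon$. Then $|r'_l-r_l|<\varepsilon$, and every strict inequality between two lags is preserved.

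Proposition 1 gives sufficiency in (b) and (c), so only necessity remains.

(b) We may assume that $f(\mathcal A)$ has at least two points. For $u\ne v$, put
$$\sigma(u,v)=\frac{\|T(u)-T(v)\|}{\|u-v\|}.$$
We claim that
$$\sigma(u,v)=\sigma(u,w)\qquad\text{for all }u,v,w\in f(\mathcal A)\text{ with }v,w\ne u. \tag{4}$$

Suppose instead that $\sigma(u,v)<\sigma(u,w)$. Choose symbols $\alpha,\beta,\gamma$ mapped to $u,v,w$, and let $D$ and $\widetilde D$ be the limits (3) under $f$ and $T\circ f$. The function $D$ is strictly increasing and vanishes at some $t_0\in(0,1)$. Passing to $\widetilde D$ multiplies its positive term by $\sigma(u,v)^2$ and its negative term by the larger number $\sigma(u,w)^2$. Thus $\widetilde D(t_0)<0$, and for some $t$ slightly above $t_0$,
$$D(t)>0>\widetilde D(t).$$
By Lemma 1, for all large $N$, lag 2 of $s_N(t)$ is a peak of $r$ and a valley of $r'$. This contradiction proves (4).

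Two disjoint pairs $\{u,v\}$ and $\{w,z\}$ both meet $\{u,w\}$. Hence (4) shows that $\sigma$ is a constant $\lambda$. If $\lambda=0$, then $T\circ f$ is constant, and $r'_1\ge r'_2$ for every sequence. This destroys the peak that $s_N(1)$ has at lag 2 when $u\ne v$ and $N$ is large. So $\lambda>0$, and Lemma 2 applies.

(c) Any three points of $\mathbb R^n$ are values of one mapping. Thus (4) holds throughout $\mathbb R^n$, and as before $\sigma$ is a positive constant. By Lemma 2, $T$ has the form (2). This settles the periodic case.

In the other two cases, suppose that $b\ne0$. Choose $v$ with $\lambda\mathbf Rv=b/2$, and a mapping that takes the values $0$ and $v$. For $N\ge6$, let $x_{N-4}=x_{N-2}=v$ and let all other $x_i$ be $0$. Then $r_1=r_3=0<r_2$, so lag 2 is a peak. The transformed sequence equals $3b/2$ at those two positions and $b$ at all other symbols. Therefore
$$Nr'_1=(m_1+2)\|b\|^2,\qquad Nr'_2=\left(m_2+\tfrac74\right)\|b\|^2, \tag{5}$$
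where $m_l$ is the number of terms in (1), namely $N-l$ for zero-padded and $N$ for windowed correlation. Thus $r'_1>r'_2$, and the peak is lost at every length $N\ge6$. Hence $b=0$. ■

The necessity arguments used only the preservation of peaks at lag 2. This gives the characterization of strong equivalence in [5, Theorem 1] as well, without its assumption that $T$ is linear.

*Corollary 1:* Let $|\mathcal A|\ge3$. The transformations that are strongly equivalent for every $f$ are exactly those in Theorem 1(c).

*Proof:* Strong equivalence preserves a peak at lag 2 whenever $N\ge4$, so the preceding proof applies. The converse is Proposition 1. ■

### *C. Ties, Translations and Binary Alphabets*

We first consider ties. Suppose that extrema are defined by non-strict inequalities, as in the proof of [5, Proposition 2]. Apart from the exclusion of $\lambda=0$, each contradiction above produces a strict peak at lag 2 for which $r'_2<r'_1$. This violates the non-strict definition too. Parts (b) and (c) therefore remain valid, provided that $T$ is non-constant on $f(\mathcal A)$ and on $\mathbb R^n$, respectively.

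Part (a), however, is false for non-strict extrema. Let $e_1,e_2$ be orthonormal and take the sequence $(e_1,0,e_2,0)$, continued by $0$ in the windowed case. Then $r_1=r_2=r_3=0$, so lag 2 is a non-strict maximum. Replacing $e_2$ by $e_2-\delta e_1$ gives $r'_2<0=r'_1=r'_3$ for every $\delta>0$.

Next, the translation in (b) cannot be removed under any convention. Proposition 1 shows this for periodic correlation. For the other two conventions, let $f$ have integer coordinates and put $M=\max_a\|f(a)\|$. Then $N(r_l-r_{l+1})$ is an integer. Under a translation by $b$, the added terms cancel except at the ends of the sums, so this quantity changes by at most $2M\|b\|+\|b\|^2$. For small $b$ the change is less than 1, and all peaks and valleys are preserved at every length. It is thus essential in (c), as in [5], that the mapping be arbitrary.

Finally, an injective transformation agrees with a similarity on any two points. For a binary alphabet and periodic correlation, every injective $T$ is therefore weakly equivalent for every mapping. This is why (c) assumes three symbols.

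## III. Application to Genomic Sequences

The experiments in [5] compare the standard-basis mapping of Voss with the mapping
$$\mathtt A\mapsto-e_1,\qquad\mathtt T\mapsto e_1,\qquad\mathtt G\mapsto e_2,\qquad\mathtt C\mapsto-e_2. \tag{6}$$
Our proof produces a sequence on which they disagree. The squared distances from $\mathtt A$ to $\mathtt G$ and to $\mathtt T$ are $2$ and $2$ under the first mapping, but $2$ and $4$ under the second. For $(\alpha,\beta,\gamma)=(\mathtt A,\mathtt G,\mathtt T)$ and $t=2/5$, the limit (3) is $1/10$ under the first and $-1/5$ under the second.

The disagreement is already visible in
$$s_{20}(2/5)=\mathtt{AGAGAGAG\,AATTAATTAATT},$$
for which $20\,(r_1,r_2,r_3)$ takes the following values.

| Convention | Voss mapping | Mapping (6) |
|---|---|---|
| Zero-padded | $(6,7,5)$ | $(1,-3,0)$ |
| Periodic | $(6,7,6)$ | $(0,-4,0)$ |

One mapping reports a peak at lag 2 where the other reports a valley.

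Mappings of different dimensions can be compared by appending zero coordinates. The regular simplex of [2] is similar to the Voss configuration, so the two are equivalent for periodic correlation. No planar or one-dimensional configuration is similar to it. By Theorem 1(b), no transformation of the Voss mapping into a plane or a line is asymptotically weakly equivalent.

## IV. Conclusion

In this paper, we gave a short proof of the weak equivalence theorem of Wang and Schonfeld, with its conventions made explicit. Three lags of a two-block sequence show that preserving peaks at infinitely many lengths forces all distances between mapped symbols to scale by one factor. When every mapping of at least three symbols is allowed, one further sequence excludes translations for zero-padded and windowed correlation. The argument needs no enlarged alphabet, convex cones or density of count vectors, and it exhibits sequences on which inequivalent mappings conflict.

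## Appendix

Theorem 3 of [5] concerns a different question, namely which operators of order at most two are compatible with rotations. It is not used above. We note that the standard reflection argument can replace the canonical-form computation in its proof.

Consider a non-constant operator
$$\Phi(x)=c+\sum_i\langle h_i,x_i\rangle+\frac12\sum_{i,j}\langle x_i,H_{ij}x_j\rangle,\qquad H_{ji}=H_{ij}^{\top}.$$
Following the appendix of [5], say that a matrix $\mathbf A$ *preserves* $\Phi$ if $\Phi(\mathbf Ax_0,\dots,\mathbf Ax_{N-1})=p\,\Phi(x)+q$, with $p>0$ and $q$ independent of $x$.

*Proposition 2:* If every orthogonal matrix preserves $\Phi$, then $h_i=0$ and $H_{ij}=k_{ij}I$ with $k_{ij}=k_{ji}$. If instead all $H_{ij}$ vanish and the $h_i$ span $\mathbb R^n$, then only scalar matrices can preserve $\Phi$.

*Proof:* Setting $x=0$ shows that a preserving matrix multiplies $\Phi-c$ by $p$. Let $\mathbf R$ be the reflection along a vector $z\ne0$. Since $\mathbf R^2=I$, we have $p=1$. Comparing terms gives $\mathbf Rh_i=h_i$ and $\mathbf RH_{ij}=H_{ij}\mathbf R$. Thus $h_i\perp z$, and $H_{ij}z$ is a multiple of $z$. As $z$ is arbitrary, $h_i=0$ and $H_{ij}$ is scalar. Symmetry gives $k_{ij}=k_{ji}$.

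For the second claim, comparing linear terms gives $\mathbf A^{\top}h_i=p\,h_i$ for all $i$, so $\mathbf A=pI$. ■

The spanning hypothesis is absent from [5] but is needed, since $\operatorname{diag}(1,2)$ preserves any operator that reads only first coordinates.
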